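\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,paralist}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\lay}{\mathrm{lay}}
\newcommand{\mds}{\mathrm{mds}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Latency of replicated fragments on memory-constrained exponential servers: a constant gap for two or more replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a file of $V$ fragments, each replicated on $R\ge2$ of $B$ servers, where every server stores exactly $K=VR/B$ fragments.
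Fragment download times are independent and exponential with rate $\mu$, and redundant downloads are cancelled at no cost.
We show that the smallest mean file download time, over all placements and all work-conserving adaptive schedules, is $(K+\ln(B/R)+O(1))/(R\mu)$, where the $O(1)$ term is bounded uniformly in $B$, $V$ and $R$.
A layered random placement with a fixed access order attains this value.
When $K\ge2$ and both $R$ and $B/R$ are sufficiently large, the $O(1)$ term lies between $-0.132$ and $0.036$.
The lower end of this interval comes from a new upper bound on the expected number of useful servers.
It follows that the best replication scheme is slower than maximum distance separable coding by $(\ln(B/R)+O(1))/(R\mu)$, regardless of the number of fragments.
\end{abstract}

\section{Introduction}
Distributed storage systems keep redundant data to survive failures, and the same redundancy lets a request read a file from many servers at once.
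With a maximum distance separable (MDS) code, every coded fragment that has not been read is of use to the request.
Replication needs no decoding, but a server falls idle as soon as all of its fragments have been obtained, whether from itself or from other servers.
We study how much download time is necessarily lost in this way.

We use the model of Jinan, Badita, Sarvepalli and Parag~\cite{JBSP}.
A file consists of $V$ fragments, each stored on $R$ of the $B$ servers.
A server has room for $K=VR/B$ fragments, which is a fraction $\alpha=R/B$ of the file.
Each server delivers fragments at rate $\mu$, so no scheme has a mean download time below $V/(B\mu)$.
The designer chooses where the replicas are placed and the order in which each server reads them.
There are exponentially many placements, and the best schedule for any one of them solves a Markov decision problem with $2^V$ states.
{\em We determine the value of this joint optimization within $O(1/(R\mu))$, for all parameters with $R\ge2$.}
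The unit $1/(R\mu)$ is the mean time needed to fetch a single fragment from its $R$ servers.

\subsection{Related work}
The closest work is~\cite{JBSP}, with conference version~\cite{JBSPisit}.
It replaces the mean download time by a surrogate, the expected fraction of useful servers averaged over all downloads.
It shows that at most $\min\{B,jR\}$ servers are useful when $j$ fragments remain, and gives lower bounds in terms of pairwise overlaps, which lead to placements based on designs.
Its asymptotic optimality result states that the surrogate tends to one as $V\to\infty$ with $\alpha$ fixed, when all replicas are placed independently at random.
That placement meets the memory constraint only in the limit, and the result concerns the leading order of the download time.
We keep the memory constraint exact, allow all parameters to vary, and bound the download time itself.

Similar assignment problems arise in distributed computing.
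Behrouzi-Far and Soljanin~\cite{BS} show that the balanced assignment is best among assignments of non-overlapping batches.
Mohammadi Amiri and G\"und\"uz~\cite{AG} derive expressions for the completion time of cyclic and staircase task orders, and compare them numerically with a lower bound.
In their model, finished tasks are not cancelled one by one at the other workers.

Our analysis borrows three ideas.
The first is that cancel-on-completion service of exponential replicas is equivalent to water filling; see Shneer and Stolyar~\cite{SS}.
For jobs that choose their servers independently, Stolyar~\cite{St} proves tightness of the stationary relative workloads.
The second is the hyperbolic cosine potential of Peres, Talwar and Wieder~\cite{PTW}, which Los and Sauerwald~\cite{LS} extend to weighted balls allocated in batches.
The third is to use a weak potential bound as the starting point for a sharper estimate, as Talwar and Wieder do in~\cite{TW}.
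The theorems of these papers do not cover our placement, because exact memory constraints make the server sets of different fragments dependent.
We prove the estimates that we need.

\subsection{Main contributions}
All results assume independent exponential download times, immediate cancellation, and $2\le R\le B$.
\begin{compactenum}[i)]
\item We construct a random placement that fills every server exactly, together with a nonadaptive schedule, whose mean download time is at most $(K+\ln(B/R)+C_0)/(R\mu)$ for an absolute constant $C_0$.
No placement and adaptive schedule improves on this bound by more than $(C_0+1)/(R\mu)$.
\item For $K\ge2$ and large $B/R$, we strengthen the upper bound of~\cite{JBSP} on the number of useful servers, in expectation.
\item For $K\ge2$ and large $R$ and $B/R$, we locate the optimal mean download time in an interval of length $0.168/(R\mu)$.
\item We show that the optimal value of the surrogate of~\cite{JBSP} is $1-\Theta(1/K)$, uniformly for $\alpha$ bounded away from one.
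\item We show that, as $K\to\infty$, replication matches MDS coding to leading order if and only if $\ln(B/R)=o(K)$.
\end{compactenum}

\subsection{Organization}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:problem} states the problem and the main theorem.
The converse is proved in Section~\ref{sec:bounds}.
We construct the storage ensemble in Section~\ref{sec:ensemble} and analyze it in Section~\ref{sec:analysis}, deferring one drift computation to the Appendix.
Section~\ref{sec:mds} treats MDS codes, and Section~\ref{sec:conclusion} concludes.

{\em Notation.}
We write $[N]\triangleq\{1,\dots,N\}$ and $t^+\triangleq\max\{t,0\}$, and $\gamma$ is Euler's constant.
For a vector $x$ indexed by the servers, $\avg{x}$ is its average over $[B]$ and $\avg{x}_W$ is its average over $W\subseteq[B]$.
Functions act on vectors coordinatewise.
A unit exponential is an exponential random variable of mean one.
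The letter $C$ denotes an absolute constant whose value may change from line to line.

\section{System model}
\label{sec:model}
We call positive integers $(B,V,R)$ \emph{admissible} if $2\le R\le B$ and $K\triangleq VR/B$ is an integer.
Parameters are admissible throughout.
We put
\[
m\triangleq B/R=V/K=1/\alpha,
\]
which need not be an integer.

\subsection{Storage model}
\begin{defn}[\cite{JBSP}]
A storage scheme $\Phi$ assigns to each fragment $v\in[V]$ an \emph{occupancy set} $\Phi_v\subseteq[B]$, consisting of the servers that hold it.
It is \emph{completely utilizing} if $|\Phi_v|=R$ for all $v$ and every server lies in exactly $K$ occupancy sets.
The set of such schemes is denoted by $\cS$.
\end{defn}

\subsection{Fragment download time model}
Server $b$ needs time $T_{bv}$ to deliver fragment $v$.
These times are independent and exponential with rate $\mu$.
When a fragment is delivered, all other downloads of that fragment stop at once.

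\subsection{Download sequence and scheduling}
A single request is sent to all servers at time zero.
A server is \emph{useful} while it holds a fragment that the request lacks.
At time zero and after each download, a \emph{work-conserving} policy $\Psi$ assigns one such fragment to every useful server.
The assignment may depend on the placement, the history, and independent randomness.
The policy is \emph{nonadaptive} if each server follows an order fixed in advance, skipping the fragments already obtained.

We write $N_j$ for the number of useful servers when $j$ fragments remain; this is $N(I_{V-j})$ in the notation of~\cite{JBSP}.
The time of the last download is $D_V$.

\section{Problem formulation}
\label{sec:problem}
When $j$ fragments remain, the next download occurs at rate $\mu N_j$ and comes from a uniformly chosen useful server.
Hence the \emph{normalized mean download time} is
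\begin{equation}
\label{eq:tau}
\tau(\Phi,\Psi)\triangleq R\mu\,\E[D_V]=\sum_{j=1}^V\E\Big[\frac1{u_j}\Big],\qquad u_j\triangleq\frac{N_j}{R}.
\end{equation}

\begin{prob}
Find $\tau^*\triangleq\min\tau(\Phi,\Psi)$, where the minimum is over $\Phi\in\cS$ and all work-conserving policies $\Psi$.
\end{prob}

In Section~\ref{sec:ensemble} we define a random element of $\cS$, the layered scheme, together with a nonadaptive policy.
Let $\tau^\lay$ be its normalized mean download time, averaged over the placement.
Clearly $\tau^*\le\tau^\lay$.
Our main result is the following.

\begin{thm}
\label{thm:main}
There is an absolute constant $C_0$, and for every $\epsilon>0$ there is a number $m_0(\epsilon)$, such that the following hold for all admissible $(B,V,R)$.
\begin{compactenum}[(a)]
\item We have
\[
K+\ln m-1\le\tau^*\le\tau^\lay\le K+\ln m+C_0.
\]
\item If $K\ge2$ and $m\ge m_0(\epsilon)$, then
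\[
\tau^*\ge K+\ln m+\kappa-\epsilon,\qquad
\kappa\triangleq\gamma-2+\frac6{\sqrt5}\ln\frac{1+\sqrt5}2=-0.1315\ldots.
\]
\item If $\min\{R,m\}\ge m_0(\epsilon)$, then
\[
\tau^\lay\le K+\ln m+\gamma+\ln\frac{1-e^{-K}}{e-1}+\epsilon.
\]
\end{compactenum}
\end{thm}

The lower bounds are proved in Section~\ref{sec:bounds} and the upper bounds in Section~\ref{sec:analysis}.

\begin{rem}
The constant in part (c) is less than $\gamma-\ln(e-1)=0.0358\ldots$.
Thus $-0.132\le\tau^*-K-\ln m\le0.036$ for all $K\ge2$, once $R$ and $m$ exceed an absolute threshold.
For $K=2$ the constants in (b) and (c) differ by less than $0.023$.
\end{rem}

\begin{rem}
Every placement obeys the lower bound in (a).
By Markov's inequality, a single draw of the layered scheme therefore satisfies $\tau\le\tau^*+(C_0+1)/\delta$ with probability at least $1-\delta$.
\end{rem}

\section{Performance bounds}
\label{sec:bounds}
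In this section the scheme $\Phi\in\cS$ and the work-conserving policy are arbitrary.
The counting bound of~\cite{JBSP} reads $u_j\le\min\{j,m\}$.
With Eq.~\eqref{eq:tau} it gives
\begin{equation}
\label{eq:counting}
\tau^*\ge\sum_{j=1}^V\frac1{\min\{j,m\}}
=\sum_{j=1}^{\lfloor m\rfloor}\frac1j+K-\frac{\lfloor m\rfloor}m\ge K+\ln m-1,
\end{equation}
which is the lower bound in Theorem~\ref{thm:main}(a).
For large $m$ the sum equals $K+\ln m+\gamma-1+o(1)$, where $\gamma-1=-0.4227\ldots$.
We improve this constant by showing that no policy can keep the remaining fragments arranged as well as the counting bound allows.

\subsection{Upper bound on $\E[N_j]$}
When fewer than $2N_j$ replicas remain, some servers have a single fragment left.
Such a server has to work on that fragment, and it becomes useless when the fragment arrives.

\begin{lem}
\label{lem:drop}
Given the history up to the time when $j$ fragments remain, the conditional mean of $u_j-u_{j-1}$ is at least $((2-j/u_j)^+)^2$.
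\end{lem}
\begin{IEEEproof}
Write $N=N_j$ and condition also on the scheduling decision.
We may assume $2N>jR$.
For a remaining fragment $v$, let $c_v$ be the number of servers working on $v$, and let $s_v$ be the number of servers whose only remaining fragment is $v$.
Then $s_v\le c_v\le R$ and $\sum_vc_v=N$.
Put $S=\sum_vs_v$.
Counting remaining replicas gives $jR\ge S+2(N-S)$, so $S\ge2N-jR>0$.

The next download is $v$ with probability $c_v/N$, in which case $s_v$ servers become useless.
For $c_v>0$ we have $s_v/c_v\le1-(c_v-s_v)/R$.
By the Cauchy--Schwarz inequality,
\[
S^2\le\Big(\sum_vc_vs_v\Big)\sum_{v:c_v>0}\frac{s_v}{c_v}\le\Big(\sum_vc_vs_v\Big)\frac{jR-N+S}R.
\]
Since $jR\ge N$, the ratio $S^2/(jR-N+S)$ increases with $S$.
The conditional mean is therefore
\[
\frac1{RN}\sum_vc_vs_v\ge\frac{S^2}{N(jR-N+S)}\ge\frac{(2N-jR)^2}{N^2},
\]
as claimed.
\end{IEEEproof}

The lemma leads to the differential equation
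\begin{equation}
\label{eq:ode}
\nu'(x)=\big((2-x/\nu(x))^+\big)^2\quad(x>0),\qquad\nu(x)=1\quad(x\ge2).
\end{equation}
We solve it on $(0,2]$ using the parameter $w=x/\nu\in(1,2]$.
Let $q(w)\triangleq3w-w^2-1$, which lies in $[1,5/4]$, and define
\begin{equation}
\label{eq:param}
x(w)\triangleq2\exp\Big(-\int_w^2\frac{ds}{s(s-1)q(s)}\Big),\qquad\nu(x(w))\triangleq\frac{x(w)}w.
\end{equation}
The map $w\mapsto x(w)$ is an increasing bijection from $(1,2]$ to $(0,2]$.
Differentiation gives $\nu'=(1-(w-1)q(w))/w=(2-w)^2$, so Eq.~\eqref{eq:ode} holds.
In particular, $\nu$ is concave on $(0,\infty)$ and $0\le\nu'\le1$.

\begin{thm}
\label{thm:useful}
If $K\ge2$, then for every $j\in[V]$,
\[
\E[N_j]\le B\Big(\nu(j/m)+\frac3{\sqrt m}\Big).
\]
\end{thm}
\begin{IEEEproof}
Let $f(t)=m\nu(t/m)$ and $d_j=u_j-f(j+1)$.
Since $u_j\le m$, we have $d_j\le0$ for $\lfloor2m\rfloor\le j\le V$.
This range is nonempty because $K\ge2$.
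One download makes at most $R$ servers useless, so
\[
\xi_j\triangleq d_{j-1}-d_j=\big(f(j+1)-f(j)\big)-(u_j-u_{j-1})\in[-1,1].
\]
If $d_j>0$, then $u_j>f(j)$.
By Lemma~\ref{lem:drop}, Eq.~\eqref{eq:ode} and concavity, the conditional mean of $u_j-u_{j-1}$ is then at least $f'(j)\ge f(j+1)-f(j)$.
Hence $\E[d_j^+\xi_j]\le0$, and
\[
\E[(d_{j-1}^+)^2]\le\E[(d_j^++\xi_j)^2]\le\E[(d_j^+)^2]+1.
\]
It follows that $\E[(d_j^+)^2]\le2m$ for all $j$.
Thus $\E[u_j]\le f(j)+1+\sqrt{2m}\le f(j)+3\sqrt m$.
\end{IEEEproof}

\subsection{Lower bound on the mean download time}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
On $(0,2]$ let $\psi(x)=1/\nu(x)-1/x=(w-1)/x$.
Eq.~\eqref{eq:param} gives $x(w)\ge2(w-1)$, so the continuous function $\psi$ takes values in $[0,1/2]$.
Its integral is
\[
\int_0^2\psi(x)\,dx=\int_1^2\frac{dw}{wq(w)}=\int_1^2\Big(\frac{3-w}{q(w)}-\frac1w\Big)dw
=\frac6{\sqrt5}\ln\frac{1+\sqrt5}2-\ln2.
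\]
Let $f$ be as in the preceding proof.
For $j\le2m$ we have $f(j)\ge j/2$.
Jensen's inequality, Theorem~\ref{thm:useful} and $u_j\le j$ give
\[
\E\Big[\frac1{u_j}\Big]\ge\max\Big\{\frac1j,\frac1{f(j)+3\sqrt m}\Big\}
\ge\frac1j+\frac{\psi(j/m)}m-\min\Big\{\frac1{2m},\frac{12\sqrt m}{j^2}\Big\}.
\]
Splitting at $j=m^{3/4}$ shows that the minima sum to $O(m^{-1/4})$.
The terms with $j>2m$ contribute at least $K-2$ to Eq.~\eqref{eq:tau}.
Therefore
\[
\tau(\Phi,\Psi)\ge K-2+\ln(2m)+\gamma+\int_0^2\psi(x)\,dx-o(1)=K+\ln m+\kappa-o(1),
\]
where the error depends only on $m$ and vanishes as $m\to\infty$.
\end{IEEEproof}

\section{Layered storage ensemble}
\label{sec:ensemble}
When $R$ divides $B$, our scheme is easy to describe.
We take $K$ independent random partitions of the servers into sets of size $R$, and use their parts, in order, as the occupancy sets.
Each server reads its fragments in increasing order of index.
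For general parameters we partition a window of servers that moves cyclically.

\subsection{Placement}
We call the parameters \emph{exceptional} if $B/2<R<2B/3$, and \emph{regular} otherwise.
Let $r=R$ in the regular case and $r=B-R$ in the exceptional case.
Put $n=\lfloor B/r\rfloor$ and write $V=n_0+nL$ with $0\le n_0<n$.
In the exceptional case $B\ge5$ and $B/3<r<B/2$, so $n=2$ and $r>R/2$.
In both cases $r\ge2$, $L\ge1$, and $B$ divides $Vr$.

\begin{defn}[Layered scheme]
\label{def:layered}
Split $[V]$ into consecutive \emph{layers} $\cV_0,\dots,\cV_L$ of sizes $n_0,n,\dots,n$.
Split the first $Vr$ terms of the periodic sequence $1,2,\dots,B,1,2,\dots$ into consecutive \emph{windows} $W_0,\dots,W_L$ of lengths $n_0r,nr,\dots,nr$.
No window repeats a server.
Independently for each $k$, let $(P_v:v\in\cV_k)$ be a uniformly random ordered partition of $W_k$ into sets of size $r$.
\begin{compactenum}[i)]
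\item In the regular case, set $\Phi_v=P_v$.
\item In the exceptional case, set $\Phi_v=[B]\setminus P_{v'}$, where $v'$ is the other fragment in the layer of $v$.
If $V$ is odd, then fragment $1$ is alone in its layer; we call it \emph{unpaired} and put $1'=1$.
\end{compactenum}
\end{defn}

\begin{lem}
\label{lem:placement}
Every layered scheme belongs to $\cS$, and $P_v\subseteq\Phi_v$ unless $v$ is unpaired.
Moreover,
\begin{equation}
\label{eq:windows}
|W_k|=nr\ge2B/3\quad(1\le k\le L),\qquad W_k\cup W_{k+1}=[B]\quad(1\le k<L).
\end{equation}
\end{lem}
\begin{IEEEproof}
Each server lies in exactly $Vr/B$ of the sets $P_v$.
This number is $K$ in the regular case and $V-K$ in the exceptional case, so $\Phi\in\cS$ in both.
The inclusion holds because the sets $P_v$ of one layer are disjoint.
If $n\ge2$, then $nr>nB/(n+1)\ge2B/3$.
If $n=1$, then the parameters are regular and $R>B/2$, so $r=R\ge2B/3$.
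Finally, two consecutive windows contain more than $B$ consecutive terms of the periodic sequence.
\end{IEEEproof}

\subsection{Nonadaptive scheduling}
Server $b$ first reads the unpaired fragment, if there is one and $b$ holds it.
It then reads the other fragments $v$ with $b\in P_v$ in increasing order, and finally the rest of its fragments in any fixed order.
In the regular case this is the smallest index first policy of~\cite{JBSP}.

We analyze this schedule one fragment at a time, measuring time in units of $1/(r\mu)$.
Give each server a \emph{level} $x_b$, initially zero.
For $v=1,\dots,V$ in turn, set
\begin{equation}
\label{eq:recursion}
Y_v\triangleq\min_{b\in P_v}(x_b+r\mu T_{bv}),\qquad x_b\leftarrow\max\{x_b,Y_v\}\quad(b\in P_v).
\end{equation}

\begin{lem}
\label{lem:reduction}
In the regular case $\tau^\lay=\E[\max_vY_v]$.
In the exceptional case $\tau^\lay\le1+\frac Rr\E[\max_vY_v]$.
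\end{lem}
\begin{IEEEproof}
A server starts $v$ once all fragments ahead of $v$ in its order have arrived, unless $v$ has arrived too.
It then works on $v$ until $v$ arrives.
Just before step $v$ of the recursion, $x_b$ is the largest $Y_{u}$ with $u<v$ and $b\in P_u$, or zero if there is none.
By induction, $Y_v$ is the arrival time of $v$ in the regular case.

In the exceptional case let $t_0$ be the arrival time of the unpaired fragment, or zero if there is none.
Apart from that fragment, only fragments $u<v$ with $b\in P_u$ precede $v$ at a server $b\in P_v$.
The same induction shows that $v$ arrives by time $t_0+Y_v$.
Since $\E[t_0]\le r/R$, the claim follows.
\end{IEEEproof}

\subsection{Water filling}
Let $x^k$ be the vector of levels after layer $k$, with $x^{-1}=0$.
Put $\bar x_k=\avg{x^k}$ and $y^k=x^k-\bar x_k$.
For $v\in\cV_k$ define
\[
X_v\triangleq\frac1r\sum_{b\in P_v}(Y_v-x_b^{k-1})^+,\qquad a_v\triangleq\frac1r\sum_{b\in P_v}y_b^{k-1}.
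\]
Step $v$ raises the lowest levels in $P_v$ to the common height $Y_v$, adding $rX_v$ in total.
The first part of the next lemma is the equivalence described in~\cite[Section~2]{SS}.

\begin{lem}
\label{lem:water}
The variables $X_v$ are independent unit exponentials and are independent of the placement.
For $v\in\cV_k$,
\begin{equation}
\label{eq:Ybound}
Y_v\le\bar x_{k-1}+a_v+X_v.
\end{equation}
\end{lem}
\begin{IEEEproof}
Condition on the placement and on all $T_{bu}$ with $u<v$.
Then $P(Y_v>t)=e^{-h(t)}$, where $h(t)=\frac1r\sum_{b\in P_v}(t-x_b^{k-1})^+$.
The function $h$ is continuous, and strictly increasing where it is positive.
Hence $X_v=h(Y_v)$ is conditionally a unit exponential.
Dropping the positive parts in the definition of $X_v$ gives Eq.~\eqref{eq:Ybound}.
\end{IEEEproof}

Let $\cF_k$ be generated by the partitions and the variables $X_v$ of layers $0,\dots,k$.
It determines $x^k$ and all $Y_v$ of these layers.
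For $k\ge1$ let $\bar X_k$ be the average of $X_v$ over $\cV_k$.
Then
\begin{equation}
\label{eq:mean}
\bar x_k-\bar x_{k-1}=\frac{nr}B\bar X_k\ge\frac23\bar X_k,\qquad\E[\bar x_L]=\frac{rV}B.
\end{equation}
By convexity, $\E[e^{-s\bar X_k}]\le1/(1+s)$ for $s\ge0$.

\section{Analysis of the layered ensemble}
\label{sec:analysis}
By Eq.~\eqref{eq:mean}, the average level accounts for the term $K$ in Theorem~\ref{thm:main}.
It remains to bound the amount by which the last arrival exceeds the average level.

\subsection{Spread of the levels}
\begin{lem}
\label{lem:potential}
There is an absolute constant $\theta\in(0,1/10]$ such that $\Lambda_k\triangleq\avg{e^{\theta|y^k|}}$ satisfies $\E[\Lambda_k]\le5$ for $0\le k\le L$.
\end{lem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

We fix this $\theta$ from now on.
A direct union bound based on the lemma would give an excess of $\theta^{-1}\ln B+C$.
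To obtain $\ln n+C$ instead, we use the fact that $a_v$ averages $r\ge2$ randomly chosen levels.

Maclaurin's inequality~\cite[Theorem~52]{HLP} states that, for nonnegative numbers $(c_b:b\in W)$, the average of $\prod_{b\in P}c_b$ over all $r$-subsets $P$ of $W$ is at most $\avg{c}_W^r$.
Hence, for $k\ge1$, $v\in\cV_k$ and $s>0$,
\begin{equation}
\label{eq:maclaurin}
\E[e^{sa_v}\mid\cF_{k-1}]\le\avg{e^{sy^{k-1}/r}}_{W_k}^r\le\avg{e^{sy^{k-1}/2}}_{W_k}^2\le\frac94\avg{e^{sy^{k-1}/2}}^2.
\end{equation}
The last two steps use Jensen's inequality and Eq.~\eqref{eq:windows}.
We will need $s=1$, so we must control the exponent $1/2$ in place of the small exponent $\theta$.

\begin{lem}
\label{lem:half}
The variables $G_k\triangleq\avg{e^{y^k/2}}$ satisfy $\E[G_k^{2\theta}]\le C$ for $0\le k\le L$.
\end{lem}
\begin{IEEEproof}
Each coordinate of $x^0$ is zero or a unit exponential, so $\E[G_0]\le2$.
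Let $k\ge1$ and $y=y^{k-1}$.
For $v\in\cV_k$, every level that moves in step $v$ ends at $Y_v$.
Therefore
\[
\sum_{b\in P_v}\big(e^{x_b^k/2}-e^{x_b^{k-1}/2}\big)\le\frac r2X_ve^{Y_v/2}\le\frac r2X_ve^{X_v/2}e^{(\bar x_{k-1}+a_v)/2}.
\]
Summing over the layer and using Eq.~\eqref{eq:mean}, we get
\[
G_k\le e^{-\bar X_k/3}G_{k-1}+\frac r{2B}\sum_{v\in\cV_k}X_ve^{X_v/2}e^{a_v/2}.
\]
Since $\E[X_ve^{X_v/2}]=4$ and $nr\le B$, Eq.~\eqref{eq:maclaurin} with $s=1/2$ yields
\[
\E[G_k\mid\cF_{k-1}]\le\frac34G_{k-1}+\frac92\avg{e^{y/4}}^2.
\]
Define $h$ by $e^{\theta h}=72\Lambda_{k-1}$.
At most a fraction $1/72$ of the servers have $y_b>h$.
The Cauchy--Schwarz inequality on these servers gives $\avg{e^{y/4}}\le e^{h/4}+(G_{k-1}/72)^{1/2}$, and so
\[
\E[G_k\mid\cF_{k-1}]\le\frac78G_{k-1}+9e^{h/2}.
\]
The function $t\mapsto t^{2\theta}$ is concave and subadditive.
Consequently,
\[
\E[G_k^{2\theta}]\le(7/8)^{2\theta}\,\E[G_{k-1}^{2\theta}]+72\cdot9^{2\theta}\,\E[\Lambda_{k-1}].
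\]
The result follows from Lemma~\ref{lem:potential} by iteration.
\end{IEEEproof}

\subsection{A bound for all parameters}
Let $M_k=\max_{v\in\cV_k}Y_v$, with $M_0=-\infty$ if $\cV_0$ is empty.
Put
\[
Z_k\triangleq M_k-\bar x_L-\ln n,\qquad Z\triangleq\max_{0\le k\le L}Z_k.
\]

\begin{lem}
\label{lem:tail}
With $\rho\triangleq(1+2\theta/3)^{-1}<1$, we have $\E[e^{\theta Z_k}]\le C\rho^{L-k}$ for $0\le k\le L$.
In particular, $\E[e^{\theta Z}]\le C$.
\end{lem}
\begin{IEEEproof}
Eqs.~\eqref{eq:Ybound} and~\eqref{eq:maclaurin} and a union bound give, for every real $t$,
\[
P(M_k-\bar x_{k-1}-\ln n>t\mid\cF_{k-1})\le\frac94G_{k-1}^2e^{-t}.
\]
This also holds for $k=0$, with $\cF_{-1}$ trivial and $G_{-1}=1$.
Conditionally, the variable on the left is thus stochastically at most $\ln(9G_{k-1}^2/4)$ plus a unit exponential.
By Lemma~\ref{lem:half},
\[
\E\big[e^{\theta(M_k-\bar x_{k-1}-\ln n)}\big]\le\frac{(9/4)^\theta}{1-\theta}\E[G_{k-1}^{2\theta}]\le C.
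\]
Moreover, $\bar x_L-\bar x_{k-1}\ge\frac23\sum_{i>k}\bar X_i$.
The terms of this sum are independent of each other and of $\cF_k$, so each contributes a factor at most $\rho$.
Summing over $k$ gives the last claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
The lower bound is Eq.~\eqref{eq:counting}.
By Eq.~\eqref{eq:mean},
\begin{equation}
\label{eq:total}
\E[\max_vY_v]=\frac{rV}B+\ln n+\E[Z],
\end{equation}
and $\E[Z]\le C$ by Lemma~\ref{lem:tail} and Jensen's inequality.
Now apply Lemma~\ref{lem:reduction}.
In the regular case $rV/B=K$ and $n\le m$.
In the exceptional case $n=2$ and $R/r<2$, so $\tau^\lay\le K+C$.
\end{IEEEproof}

The theorem also settles the order of the surrogate objective of~\cite{JBSP}.

\begin{cor}
\label{cor:surrogate}
The layered scheme, averaged over the placement, satisfies
\[
\frac1{BV}\sum_{j=1}^V\E[N_j]\ge1-\frac{C_0+3/2}K.
\]
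For every $\Phi\in\cS$ and every work-conserving policy, the left side is at most $1-(1-\alpha)/(2K)$.
\end{cor}
\begin{IEEEproof}
Let $c_j=\min\{j,m\}$.
The left side equals $1-\frac1{Km^2}\sum_j(m-\E[u_j])$, and
\[
\frac{m(m-1)}2\le\sum_{j=1}^V(m-c_j)\le\frac{m^2}2.
\]
The second claim follows from $u_j\le c_j$.
For the first, note that $c_j-u_j\le m^2(1/u_j-1/c_j)$.
By Eq.~\eqref{eq:counting} and Theorem~\ref{thm:main}(a), the expectations of these terms sum to at most $(C_0+1)m^2$.
\end{IEEEproof}

\begin{rem}
For independent placement of all replicas, the arXiv version of~\cite{JBSP} states that $\E[N_j]=B(1-(1-1/B)^{jR})$ under every work-conserving policy.
This formula would also give a deficit of order $1/K$.
It is valid for a fixed set of $j$ fragments, but the set that remains during a download depends on the placement.
For example, let $B=V=R=2$ and give priority to a fragment held by both servers.
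The last fragment is on both servers only if both fragments are, which has probability $1/4$.
Hence $\E[N_1]=5/4$, whereas the formula gives $3/2$.
Corollary~\ref{cor:surrogate} does not use the formula.
\end{rem}

\subsection{The constant term for large $R$ and $m$}
When $R$ and $m$ are large, the averages $a_v$ are close to zero.
Each layer then behaves like $n$ independent exponentials, started one time unit after those of the preceding layer.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\beta_\ell=(1-e^{-\ell})/(e-1)$.
Consider any sequence of admissible parameters with $\min\{R,m\}\to\infty$.
The parameters are eventually regular, with $r=R$, $n=\lfloor m\rfloor$ and $nr/B\to1$.
By passing to a subsequence, we may assume that $K$ is constant or tends to infinity.
Put $\beta=\lim\beta_K$.
By Lemma~\ref{lem:reduction} and Eq.~\eqref{eq:total}, it suffices to prove that
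\begin{equation}
\label{eq:goal}
\limsup\E[Z]\le\gamma+\ln\beta.
\end{equation}

\emph{Step 1: the averages $a_v$.}
Let $k\in[L]$ be a layer, which may vary along the sequence, and write $y=y^{k-1}$ and $W=W_k$.
We have $\avg{y}=0$, and less than a fraction $1/m$ of the servers lie outside $W$.
By the Cauchy--Schwarz inequality,
\[
|\avg{y}_W|\le\frac32\big(\avg{y^2}/m\big)^{1/2}\le C(\Lambda_{k-1}/m)^{1/2}.
\]
Suppose $r\ge4/\theta$, and let $v\in\cV_k$.
The first inequality of Eq.~\eqref{eq:maclaurin} and the bound $e^t\le1+t+\frac12t^2e^{|t|}$ give
\[
\ln\E[e^{2a_v}\mid\cF_{k-1}]\le2\avg{y}_W+\frac2r\avg{y^2e^{2|y|/r}}_W\le2\avg{y}_W+\frac{C\Lambda_{k-1}}r.
\]
Also $\E[e^{a_v}\mid\cF_{k-1}]\ge e^{\avg{y}_W}$ by Jensen's inequality.
By Lemma~\ref{lem:potential}, it follows that $\E[(e^{a_v}-1)^2\mid\cF_{k-1}]\to0$ in probability.
This conditional mean is the same for all $v\in\cV_k$, so
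\begin{equation}
\label{eq:flat}
\frac1n\sum_{v\in\cV_k}|e^{a_v}-1|\to0\quad\text{in probability}.
\end{equation}

\emph{Step 2: the last layers.}
Take $\ell=K$ if $K$ is constant, and any fixed $\ell$ otherwise.
As $L\ge K$, we eventually have $\ell\le L$.
By Eq.~\eqref{eq:mean} and the law of large numbers, $\bar x_{L-\ell+i}-\bar x_{L-\ell}\to i$ in probability for $0\le i\le\ell$.
Fix a real $t$.
For $i\in[\ell]$ and $k=L-\ell+i$, let $E_i\in\cF_k$ be the event that
\[
\bar x_{k-1}+a_v+X_v\le\bar x_{L-\ell}+\ell+\ln n+t\quad\text{for all }v\in\cV_k.
\]
Given $\cF_{k-1}$ and the partition of layer $k$, its probability is $\prod_{v\in\cV_k}(1-p_v)$, where
\[
p_v=\min\big\{1,\;n^{-1}\exp(a_v+\bar x_{k-1}-\bar x_{L-\ell}-\ell-t)\big\}.
\]
By Eq.~\eqref{eq:flat}, $\max_vp_v\to0$ and $\sum_vp_v\to e^{i-1-\ell-t}$ in probability.
Thus $P(E_i\mid\cF_{k-1})$ converges in mean to the constant $\exp(-e^{i-1-\ell-t})$.
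Conditioning on one layer at a time, we obtain $P(E_1\cap\dots\cap E_\ell)\to\exp(-\beta_\ell e^{-t})$.
This limit is continuous in $t$, and $\bar x_L-\bar x_{L-\ell}\to\ell$ in probability.
Eq.~\eqref{eq:Ybound} therefore gives
\[
\limsup P\Big(\max_{k>L-\ell}Z_k>t\Big)\le1-\exp(-\beta_\ell e^{-t}).
\]

\emph{Step 3: the earlier layers.}
If $K$ is constant, then $V=Kn+K(m-n)$ shows that eventually $L=K$ and $n_0<K$.
Only layer $0$ is left, and $P(Z_0>t)\le Ke^{-t}/n\to0$.
If $K\to\infty$, then Lemma~\ref{lem:tail} gives $P(\max_{k\le L-\ell}Z_k>t)\le C\rho^\ell e^{-\theta t}$, and we let $\ell\to\infty$.
In both cases,
\[
\limsup P(Z>t)\le1-\exp(-\beta e^{-t}).
\]

Finally, $\E[Z]=\int_0^\infty P(Z>t)\,dt-\int_{-\infty}^0P(Z\le t)\,dt$.
The first integrand is at most $Ce^{-\theta t}$ by Lemma~\ref{lem:tail}.
We apply the reverse Fatou lemma to the first integral and Fatou's lemma to the second.
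The distribution function $\exp(-\beta e^{-t})$ has mean $\gamma+\ln\beta$, so Eq.~\eqref{eq:goal} follows.
\end{IEEEproof}

\section{Comparison with MDS codes}
\label{sec:mds}
Suppose now that each server holds $K$ symbols of a $(VR,V)$ MDS code, so that any $V$ of the $VR$ symbols determine the file.
Let $\tau^\mds$ be $R\mu$ times the mean download time.

\begin{lem}
We have $K\le\tau^\mds\le K+1$.
\end{lem}
\begin{IEEEproof}
Symbols arrive at rate at most $B\mu$, which gives the lower bound.
For the upper bound, let each server deliver its symbols at the first $K$ points of its own Poisson process of rate $\mu$.
The $V$th point of the merged process occurs at mean time $V/(B\mu)$.
The number $J_b$ of these $V$ points that belong to server $b$ is binomial, with mean $K/R$ and variance at most $K/R$.
At this time $\sum_b(J_b-K)^+$ symbols are still needed.

Before completion, fewer than $V/K\le B/2$ servers are exhausted, so the missing symbols arrive at rate at least $B\mu/2$.
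The inequality $(t-c)^+\le t^2/(4c)$, with $t=J_b-K/R$ and $c=K-K/R\ge K/2$, gives $\E[(J_b-K)^+]\le1/(2R)$.
The mean remaining time is thus at most $1/(R\mu)$.
\end{IEEEproof}

Together with Theorem~\ref{thm:main}(a), this gives the cost of using replication in place of coding.

\begin{cor}
For all admissible parameters,
\[
\ln m-2\le\tau^*-\tau^\mds\le\ln m+C_0.
\]
Along any sequence of admissible parameters with $K\to\infty$, we have $\tau^*/\tau^\mds\to1$ if and only if $(\ln m)/K\to0$.
\end{cor}

\begin{rem}
The assumption $R\ge2$ is necessary.
For $R=1$ and $B=2$, the download time is the larger of two independent sums of $K$ exponentials.
Then $\tau^*=K+\Theta(\sqrt K)$, and the upper bound in Theorem~\ref{thm:main}(a) fails.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary}
With exponential download times, free cancellation and at least two replicas, the optimal mean download time is
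\[
\frac V{B\mu}+\frac{\ln(B/R)+O(1)}{R\mu}.
\]
Random layers read in a fixed order attain this value while meeting the memory constraint exactly.
Optimizing the placement and solving the scheduling problem exactly can save only $O(1/(R\mu))$ more.

\subsection{Discussion and further directions}
We have not determined the constant term.
For $K\ge2$ and large $R$ and $B/R$ it lies in an interval of length $0.168$, and we do not know whether either end is sharp.
For small $R$, the constant $C_0$ produced by our proof is large, and we have not tried to optimize it.
It would also be useful to have an explicit placement with the same guarantee.
Finally, both the converse and the water filling representation rely on memorylessness, so startup and cancellation delays would require further ideas.

\appendix[Proof of Lemma~\ref{lem:potential}]
We use the potential of~\cite{PTW}, with a deterministic correction for the moving windows.
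In this appendix $\theta\in(0,1/10]$ is chosen at the end, and the constants $C$ do not depend on it.

Let $\lambda_b^k$ be the number of windows among $W_0,\dots,W_k$ that contain $b$.
These numbers differ by at most one between servers.
Define
\[
z^k\triangleq x^k-\lambda^k-\avg{x^k-\lambda^k},\qquad\Gamma_k\triangleq\avg{\cosh(\theta z^k)}.
\]
Then $\avg{z^k}=0$ and $|y_b^k-z_b^k|\le1$, so $\Lambda_k\le2e^\theta\Gamma_k$.
It is enough to prove $\E[\Gamma_k]\le2$.
For $A\subseteq[B]$ put
\[
Q_A(z)\triangleq\min_{h\in\mathbb{R}}\frac1B\sum_{b\in A}|\sinh(\theta z_b)-h|.
\]

We use the following consequence of Taylor's theorem.
Suppose $|\xi|\le2+3X'$, where $X'$ is a fixed convex combination of unit exponentials, not necessarily independent.
Then $\E[e^{|\xi|/5}]\le C$ by convexity, and hence
\begin{equation}
\label{eq:taylor}
\big|\E[e^{s\xi}]-1-s\E[\xi]\big|\le Cs^2\qquad(|s|\le1/10).
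\end{equation}
This applies to $\xi=z_b^0$ and shows that $\E[\Gamma_0]\le1+C\theta^2$.

\subsection{Drift over one layer}
We claim that, for $1\le k\le L$,
\begin{equation}
\label{eq:onestep}
\E[\Gamma_k\mid\cF_{k-1}]\le(1+C\theta^2)\Gamma_{k-1}-\frac\theta2Q_{W_k}(z^{k-1}).
\end{equation}
Condition on $\cF_{k-1}$ and write $x=x^{k-1}$, $z=z^{k-1}$, $W=W_k$ and $g=x^k-x$.
Then
\begin{equation}
\label{eq:increment}
z_b^k=z_b+g_b-\mathbf 1_{\{b\in W\}}-\zeta,\qquad\zeta\triangleq\frac{nr}B(\bar X_k-1).
\end{equation}

We compare the gains $g$ with simpler ones.
For $v\in\cV_k$ and $b\in P_v$ let
\[
\tilde g_b\triangleq X_v\Big(1+\frac1{r-1}\sum_{a\in P_v}\sgn(z_a-z_b)\Big)\in[0,2X_v].
\]
Both $g$ and $\tilde g$ sum to $rX_v$ over $P_v$.
Two given servers of $W$ share a part with probability $(r-1)/(|W|-1)$, so
\[
\delta_b\triangleq\E[\tilde g_b]-1=\frac1{|W|-1}\sum_{a\in W}\sgn(z_a-z_b).
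\]
For each $b\in P_v$, either $x_b+g_b=Y_v$, or $g_b=0$ and $x_b\ge Y_v$.
Thus, for every differentiable convex function $\phi$,
\[
\sum_{b\in P_v}\big(\phi(x_b+\tilde g_b)-\phi(x_b+g_b)\big)
\ge\sum_{b\in P_v}\phi'(x_b+g_b)(\tilde g_b-g_b)\ge\phi'(Y_v)\sum_{b\in P_v}(\tilde g_b-g_b)=0.
\]
For $s=\pm\theta$ this gives $\sum_{b\in W}e^{sx_b}(e^{sg_b}-1)\le\sum_{b\in W}e^{sx_b}(e^{s\tilde g_b}-1)$.
Every term on either side has the sign of $s$ or is zero.
The positive weights $e^{s(z_b-x_b)}$ are within a factor $e^\theta$ of one another.
Comparing them with their maximum when $s>0$, and with their minimum when $s<0$, we obtain
\[
\sum_{b\in W}e^{sz_b}(e^{sg_b}-1)\le e^s\sum_{b\in W}e^{sz_b}(e^{s\tilde g_b}-1).
\]
Together with Eq.~\eqref{eq:increment}, this yields
\[
\sum_be^{sz_b^k}\le\sum_{b\notin W}e^{sz_b}e^{-s\zeta}
+\sum_{b\in W}e^{sz_b}\big(e^{-s(\zeta+1)}+e^{s(\tilde g_b-\zeta)}-e^{-s\zeta}\big).
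\]
We have $\E[\zeta]=0$, and Eq.~\eqref{eq:taylor} applies to $\zeta$, $\zeta+1$ and $\tilde g_b-\zeta$.
The expected factor multiplying $e^{sz_b}$ is therefore at most $1+C\theta^2$ outside $W$, and at most $1+s\delta_b+C\theta^2$ inside $W$.
Averaging over the two signs of $s$, with $\sigma_b=\sinh(\theta z_b)$, gives
\[
\E[\Gamma_k\mid\cF_{k-1}]\le(1+C\theta^2)\Gamma_{k-1}+\frac\theta B\sum_{b\in W}\sigma_b\delta_b.
\]
Eq.~\eqref{eq:onestep} follows because
\[
\sum_{b\in W}\sigma_b\delta_b=-\frac1{2(|W|-1)}\sum_{a,b\in W}|\sigma_a-\sigma_b|\le-\frac B2Q_W(z).
\]

\subsection{A lower bound on $Q_{[B]}$}
We next show that every vector $z$ with $\avg{z}=0$ satisfies
\begin{equation}
\label{eq:Q}
Q_{[B]}(z)\ge\frac13\big(\avg{\cosh(\theta z)}-1\big).
\end{equation}
Let the minimum defining $Q=Q_{[B]}(z)$ be attained at $\sinh c$.
Replacing $z$ by $-z$ if necessary, assume $c\ge0$.
If $c>0$, then for all real $t$,
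\[
|\sinh c-\sinh t|\ge\frac{\sinh c}{2c}(c-t).
\]
This is trivial for $t>c$, and follows from convexity for $0\le t\le c$.
For $t<0$, the left side is at least $\sinh\max\{c,|t|\}\ge c^{-1}\max\{c,|t|\}\sinh c$, which suffices.
Averaging over $t=\theta z_b$ gives $\sinh c\le2Q$, and this also holds if $c=0$.
Hence $\avg{|\sinh(\theta z)|}\le3Q$.
Since $\cosh t\le1+|\sinh t|$, Eq.~\eqref{eq:Q} follows.

\subsection{Drift over two layers}
One window may miss the servers that carry most of the potential, so we combine layers $k$ and $k+1$, where $1\le k<L$.
The event $\{\bar X_k\le2\}$ is independent of $\cF_{k-1}$ and has probability at least $1/2$.
Suppose that it occurs, and keep the notation $z$, $g$, $W$ for layer $k$.

Since $\sum_bg_b\le2B$, at most $B/6$ servers have $g_b>12$, and all of them lie in $W$.
Let $A$ be $W_{k+1}$ with these servers removed.
By Eq.~\eqref{eq:windows},
\[
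A\cup W=[B],\qquad|A\cap W|\ge B/6,\qquad|[B]\setminus W|\le B/3.
\]
For $b\in A$, Eq.~\eqref{eq:increment} gives $|z_b^k-z_b|\le12$.
Hence $|\sinh(\theta z_b^k)-\sinh(\theta z_b)|\le C\theta\cosh(\theta z_b)$, and
\[
Q_{W_{k+1}}(z^k)\ge Q_A(z^k)\ge Q_A(z)-C\theta\Gamma_{k-1}.
\]
Let $h$ and $h'$ attain the minima in $Q_W(z)$ and $Q_A(z)$.
The triangle inequality on $A\cap W$ gives $|h-h'|\le6(Q_W(z)+Q_A(z))$, and so
\[
Q_{[B]}(z)\le Q_W(z)+Q_A(z)+\frac13|h-h'|\le3\big(Q_W(z)+Q_A(z)\big).
\]
With Eq.~\eqref{eq:Q}, we conclude that on the event $\{\bar X_k\le2\}$,
\[
Q_{W_k}(z^{k-1})+Q_{W_{k+1}}(z^k)\ge\frac19(\Gamma_{k-1}-1)-C\theta\Gamma_{k-1}.
\]
The left side is always nonnegative.
Applying Eq.~\eqref{eq:onestep} twice, we find an absolute constant $C_1$ such that
\[
\E[\Gamma_{k+1}]\le(1+C_1\theta^2)\E[\Gamma_{k-1}]-\frac\theta{36}\big(\E[\Gamma_{k-1}]-1\big).
\]

Both $\E[\Gamma_0]$ and, by Eq.~\eqref{eq:onestep}, $\E[\Gamma_1]$ are at most $1+C\theta^2$.
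Choose $\theta$ so small that both are at most $2$ and $C_1\theta\le1/72$.
Then $\E[\Gamma_{k+1}]\le(1-\theta/72)\E[\Gamma_{k-1}]+\theta/36$.
By induction, $\E[\Gamma_k]\le2$ for all $k$, which proves the lemma.

\end{document}
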